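# A Parametric Sixth-Order Method at 2-Regular Singular Roots: Exceptional Parameters and the Threshold Order $1+\sqrt3$ on Cusps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sixth-order family of Kansal et al. uses two values of an operator and two values of its derivative per step. We ask what the family, and these four evaluations, can achieve when the derivative at the root is singular. We work in real Banach spaces and assume a second-order expansion of the derivative with cubic remainder, 2-regularity in a kernel direction, and a starting point in a small cusp around that direction. We find the linear convergence ratio of the family. Three values of its parameter $p$ give quadratic convergence, provided that the kernel is one-dimensional and a cubic coefficient is nonzero. We then add a second branch that uses the same evaluations. The resulting method keeps order six at regular roots and attains any prescribed Q-order in $(1,1+\sqrt3)$ at the singular roots considered, for kernels of any dimension and without estimating the rank. Finally, no deterministic memoryless rule based on these evaluations can preserve a cusp of exponent in $(1,2]$ with one-step order above $1+\sqrt3$, uniformly over a certain bounded class of cubic maps.

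**Keywords:** Jarratt-type method; Banach space; singular root; 2-regularity; order of convergence

**MSC:** 65J15; 65H10; 49M15; 47J25

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $\Omega\subset X$ be open, and let $F:\Omega\to Y$ be continuously Fréchet differentiable. We seek a solution $x^*$ of
$$F(x)=0. \tag{1}$$

Kansal et al. [1] introduced a two-parameter sixth-order family built on the node $2/3$ of Jarratt [2]. Put
$$u_n=F'(x_n)^{-1}F(x_n),\qquad y_n=x_n-\tfrac23u_n,\qquad H_n=\tfrac32\big(I-F'(x_n)^{-1}F'(y_n)\big).$$
The family is
$$z_n=x_n-W_p(H_n)u_n,\qquad x_{n+1}=z_n-V_a(H_n)F'(x_n)^{-1}F(z_n), \tag{2}$$
where $V_a(h)=1+h+\frac{4a}9h^2$, $W_p=1+U_p/D_p$, and
$$U_p(h)=\tfrac12h+(p-1)h^2+(p-1)^2h^3,$$
$$D_p(h)=1+(2p-3)h-2(p-1)h^2-2p(p-1)^2h^3 .$$

Argyros, Shakhno and Shakhov [3] study (2) in Banach spaces. Their operators $A_n$ and $B_n$ equal $-8D_p(H_n)$ and $-8(D_p+U_p)(H_n)$. Their Remark 1 suggests using the method for multiple solutions. However, their analysis requires $\|L^{-1}(F'(x^*)-L)\|\le g_0(0)<1$ for an invertible $L$, and this makes $F'(x^*)$ invertible. The singular case is therefore not covered.

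For Newton's method that case is classical. Under a second-order regularity condition, the iterates converge with ratio $1/2$ from suitable starlike domains [4–7]. Combining ordinary and lengthened steps restores superlinear convergence [8–11]. As far as we know, the orders proved for these schemes do not exceed two. Bordering and deflation give quadratic convergence, but use the rank and second derivatives [12,13]. A recent first-derivative method is R-superlinear for analytic systems of corank one [14]. Jarratt-type methods for scalar roots of known multiplicity appear in [15].

**Motivation**

- (P₁) How does (2) behave at a singular root, and what is the role of $p$ there?
- (P₂) Can the same four evaluations give order six at regular roots and order above two at singular roots of unknown corank?
- (P₃) What limits the order that these evaluations allow?

The answers rest on one observation. Near the singular roots considered below, $H_n$ acts approximately as $1/2$ on the kernel of $F'(x^*)$ and as $0$ on a complement. A weight function of $H_n$ can thus treat the two subspaces differently without computing either.

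For (P₂), fix $\alpha>0$. If $\|H_nu_n\|<\frac14\|u_n\|$, take the step (2). Otherwise take
$$
\begin{aligned}
z_n&=x_n-(I+4H_n^2)u_n+\|u_n\|^\alpha u_n,\\
x_{n+1}&=z_n-(I+2H_n)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{3}
$$
We call this the *two-branch method*. All linear systems in (3) have the same operator $F'(x_n)$.

**Novelty**

Conditions (C₁), (C₂) and the cusps are defined in Section 2.

- (P′₁) In a small cusp, one step of (2) multiplies the error asymptotically by an explicit number $\rho(p,a)$. For three values of $p$, the unmodified method converges quadratically if the kernel is one-dimensional and a cubic coefficient is nonzero (Theorem 1).
- (P′₂) For $0<\alpha<\sqrt3$, the two-branch method has Q-order $1+\alpha$ in a small cusp, with no restriction on the dimension of the kernel or on the cubic term. It keeps order six at regular roots (Theorem 2).
- (P′₃) The value $1+\sqrt3$ is the supremum of the uniform one-step orders of cusp-preserving rules that use these evaluations (Theorem 3).

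Several devices are borrowed. Shortening a step by a power of its norm is due to Kelley and Suresh [9]; see also [10]. The preliminary Newton step in Corollary 1 follows Griewank [6] and Mannel [11]. Section 3 uses the standard principle of problems with identical data [16].

Section 2 contains the convergence results, Section 3 the upper bound, and Section 4 exact examples. Section 5 concludes.

## 2. Local Analysis of Convergence

Suppose:

**(C₁)** $F(x^*)=0$, the ball of radius $r_0$ about $x^*$ lies in $\Omega$, and there are bounded symmetric bilinear and trilinear maps $B$ and $C$ such that, with $A=F'(x^*)$,
$$\|F'(x^*+v)-A-2B(v,\cdot)-3C(v,v,\cdot)\|\le\ell\|v\|^3\qquad(\|v\|<r_0).$$

**(C₂)** There are a bounded projection $P$ on $Y$ with kernel $A(X)$ and a unit vector $\varphi\in\ker A$ such that $A+2PB(\varphi,\cdot)$ is invertible.

**Remark 1.** Condition (C₁) holds if $F'''$ is Lipschitz near $x^*$. By integration it gives
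$$F(x^*+v)=Av+B(v,v)+C(v,v,v)+O(\|v\|^4).$$
Condition (C₂) is 2-regularity in the direction $\varphi$, as in [7]. The kernel may be infinite-dimensional.

Let $\Lambda$ be a common bound for $1/r_0$, $\ell$ and the norms of $A$, $B$, $C$, $P$ and $(A+2PB(\varphi,\cdot))^{-1}$. For $1<\gamma\le2$ define the cusp
$$\mathcal D_\gamma(r,\vartheta)=\Big\{x^*+e:\ 0<\|e\|<r,\ \ \min_\pm\Big\|\frac e{\|e\|}\pm\varphi\Big\|<\vartheta,\ \ \|Ae\|\le\|e\|^\gamma\Big\},$$
and write $\mathcal D=\mathcal D_{\sqrt3}$.

For a single step $x\mapsto x_+$ we drop indices and put
$$e=x-x^*,\quad e_+=x_+-x^*,\quad t=\|e\|<1,\quad \eta=t^{\sqrt3},\quad M=F'(x).$$
We repeatedly use $t^2\le\eta\le t$ and $\eta^2\le t^3$. The symbol $[s_1;s_2]$ denotes a vector $v\in X$ with
$$\|v\|=O(s_1)\qquad\text{and}\qquad\|Av\|=O(s_2).$$
Implied constants depend only on $\Lambda$ and the parameters of the method, unless stated otherwise.

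**Lemma 1.** *Assume (C₁) and (C₂). There are $r_1,\vartheta>0$, depending only on $\Lambda$, such that $M$ is invertible for $x\in\mathcal D(r_1,\vartheta)$. With $\Pi=M^{-1}A$, for all $f\in Y$ and $v\in X$,*
$$M^{-1}f=[\,\|f\|/t;\ \|f\|\,], \tag{4}$$
$$\|(I-\Pi)^j\Pi v\|+\|A(I-\Pi)^jv\|=O(t^j\|Av\|),\qquad j=0,1,2. \tag{5}$$

**Proof.** Since $PA=0$,
$$(I-P+P/t)M=A+2PB(e/t,\cdot)+O(t). \tag{6}$$
Both operators $A\pm2PB(\varphi,\cdot)$ are invertible, because they differ by the factor $I-2P$. For small $r_1$ and $\vartheta$, the Banach lemma gives a uniformly bounded inverse for (6). Hence
$$\|M^{-1}f\|=O(\|f\|+\|Pf\|/t).$$
Together with $AM^{-1}f=f-(M-A)M^{-1}f$ and $M-A=O(t)$, this proves (4). Taking $f=Av$ gives $\Pi v=O(\|Av\|)$ and $A(I-\Pi)v=(M-A)\Pi v=O(t\|Av\|)$. Iterating these bounds gives (5). ∎

We fix this $\vartheta$ and decrease $r_1$ when necessary.

**Lemma 2.** *Let $x\in\mathcal D(r_1,\vartheta)$, $K=I-2H$ and $k=M^{-1}C(e,e,e)$. Then*
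$$u=\tfrac12e+O(\eta),\qquad Au=O(\eta),\qquad Ku=O(\eta), \tag{7}$$
$$Kv=\Pi v+[\,\eta\|v\|/t;\ \eta\|v\|\,]\qquad(v\in X), \tag{8}$$
$$e-(I+4H^2)u=[\,t\eta;\ t^3\,], \tag{9}$$
$$(K^2-K)u=\tfrac12k+[\,\eta^2/t;\ t\eta\,]. \tag{10}$$

**Proof.** Put $d=e-2u$, $g=\Pi e$ and $m=M^{-1}B(d,d)$. By (C₁),
$$Md=Me-2F(x)=-Ae+C(e,e,e)+O(t^4). \tag{11}$$
Lemma 1 gives $g=O(\eta)$, $k=[t^2;t^3]$ and
$$d=-g+k+[t^3;t^4]. \tag{12}$$
Thus $d=O(\eta)$, which proves the first two claims in (7). Also $m=[\eta^2/t;\eta^2]$, and in particular $m=[t^2;t^3]$.

We have $y-x^*=(2e+d)/3$. Therefore $MK=3F'(y)-2F'(x)=A+\Delta$, where
$$\Delta=2B(d,\cdot)-2C(e,e,\cdot)+O(t\eta).$$
Since $\Delta=O(\eta)$, (8) follows from (4).

Using $u=(e-d)/2$, we get
$$MKu=\tfrac12(Ae-Ad)+B(d,e)-B(d,d)-C(e,e,e)+O(t^2\eta).$$
Since $Md=Ad+2B(e,d)+O(t^2\eta)$, equation (11) gives
$$2B(e,d)=C(e,e,e)-Ae-Ad+O(t^2\eta).$$
Consequently
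$$MKu=-Ad-\tfrac12C(e,e,e)-B(d,d)+O(t^2\eta).$$
By (12) and (5), $\Pi d=-\Pi g+O(t^3)$. Hence
$$Ku=\Pi g-\tfrac12k-m+[t\eta;t^3]. \tag{13}$$
As $\Pi g=g+O(t\eta)$, this shows that $Ku=-d+O(t^2)$ and completes (7).

It follows that $\Delta Ku=-2B(d,d)+O(t^2\eta)$. Moreover, (13) and (5) give $\Pi Ku=\Pi^2g+O(t^3)$. Thus
$$K^2u=\Pi^2g-2m+[t\eta;t^3]. \tag{14}$$
Subtracting (13) and using $\Pi^2g-\Pi g=O(t\eta)$ proves (10).

Finally, $I+4H^2=2I-2K+K^2$. When (12)–(14) are combined, both $k$ and $m$ cancel:
$$e-(I+4H^2)u=d+2Ku-K^2u=-(I-\Pi)^2g+[t\eta;t^3].$$
By (5), $(I-\Pi)^2g=O(t^2\eta)$. This proves (9). ∎

**Lemma 3.** *Let $R$ be a rational function with no pole at $0$ or $1/2$. For $x\in\mathcal D(r_1,\vartheta)$ with $t$ small, $R(H)$ is defined and, with constants depending also on $R$,*
$$R(H)v=R(\tfrac12)v+O(\|Av\|+\eta\|v\|/t),\qquad AR(H)v=R(0)Av+O(t\|v\|). \tag{15}$$

**Proof.** By (5) and (8), $H$ is bounded, $H(I-2H)=O(\eta/t)$ and $AH=O(t)$. Let $D$ be the denominator of $R$. Choose an affine function $E$ with $DE=1$ at $0$ and $1/2$. Then $D(H)E(H)=I+O(\eta/t)$, so $D(H)$ has a uniformly bounded inverse. Now write
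$$R(h)=R(\tfrac12)+R_1(h)(1-2h)=R(0)+hR_2(h),$$
where $R_1$ and $R_2$ have denominator $D$, and apply (8) and $AH=O(t)$. ∎

**Lemma 4.** *Suppose that for some $\theta<1$ and $\nu>0$ a step satisfies, for all $x\in\mathcal D(r_1,\vartheta)$,*
$$0<\|e_+\|\le\theta t,\qquad \|Ae_+\|\le\|e_+\|^{\sqrt3},\qquad \frac{e_+}{\|e_+\|}=\pm\frac et+O(t^\nu).$$
*Then, for small $r$, every sequence started in $\mathcal D(r,\vartheta/2)$ remains in $\mathcal D(r,\vartheta)$ and converges to $x^*$.*

**Proof.** Use induction. The $n$-th error has norm at most $\theta^nr$. Up to sign, the total change of direction is $O(r^\nu/(1-\theta^\nu))$, which is less than $\vartheta/2$ for small $r$. ∎

For $p\notin\{0,1\pm\sqrt2\}$ define
$$\sigma(p)=\frac{2p^3-3p^2-2p+1}{4p(p^2-2p-1)},\qquad \rho(p,a)=\sigma(p)-\Big(\frac34+\frac a{18}\Big)\sigma(p)^2 .$$
If $\dim\ker A=1$, then (C₂) shows that $PB(\varphi,\varphi)$ is nonzero and spans $P(Y)$. In that case define $c_*$ by
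$$PC(\varphi,\varphi,\varphi)=c_*PB(\varphi,\varphi).$$

**Theorem 1.** *Assume (C₁), (C₂) and $p\notin\{0,1\pm\sqrt2\}$. In each case below there is $r>0$ such that method (2) is well defined and converges to $x^*$ for every $x_0\in\mathcal D(r,\vartheta/2)$.*

*(i) If $0<|\rho(p,a)|<1$, then*
$$\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}\to|\rho(p,a)|.$$

*(ii) If $2p^3-3p^2-2p+1=0$, $\dim\ker A=1$ and $c_*\ne0$, then for every $a$*
$$\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|^2}\to\frac{|\beta c_*|}2,\qquad\text{where }\ \beta=\frac{p(p-5)}{p^2+1}\ne0 .$$

**Proof.** We have $U_p(\frac12)=(p^2+1)/8$ and $D_p(\frac12)=p(1+2p-p^2)/4\neq0$. Hence $\sigma=1-W_p(\frac12)/2$, and Lemma 3 applies to $W_p$. Put $v=z-x^*$ and $\zeta=M^{-1}F(z)$, so that $e_+=v-V_a(H)\zeta$.

(i) The relation $M(e-u)=B(e,e)+O(t^3)$ gives
$$A(e-u)=O(t^2),\qquad M^{-1}B(e,e)=\tfrac12e+O(\eta).$$
By (7) and (15), $v=\sigma e+O(\eta)$ and $Av=O(t^2)$. Therefore
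$$F(z)=Av+\sigma^2B(e,e)+O(t\eta),$$
so $\zeta=\frac12\sigma^2e+O(\eta)$ and $A\zeta=O(t^2)$. Since $V_a(\frac12)=\frac32+\frac a9$, another use of (15) yields
$$e_+=\rho(p,a)e+O(\eta),\qquad Ae_+=O(t^2). \tag{16}$$
As $2>\sqrt3$, Lemma 4 applies, and the limit follows.

(ii) Now $W_p(\frac12)=2$, that is, $U_p(\frac12)=D_p(\frac12)$. Using the cubic equation for $p$,
$$U_p'(\tfrac12)-D_p'(\tfrac12)=\tfrac32p^3-\tfrac94p^2+p+\tfrac54=\tfrac12(5p+1).$$
Hence $W_p'(\frac12)=4(5p+1)/(p^2+1)=4-4\beta$. Neither $0$ nor $5$ solves the cubic, so $\beta\neq0$. We can therefore write
$$W_p(h)=1+4h^2+R(h)(4h^2-2h),\qquad R(\tfrac12)=-2\beta,$$
where $R$ has no pole at $0$ or $1/2$. Since $4H^2-2H=K^2-K$, relations (9), (10) and (15) give
$$v=\beta k+[\eta^2/t;\ t\eta].$$
In particular $v=[t^2;t\eta]$ and $\zeta=\Pi v+[t^3;t^4]$. Thus $\zeta=O(t\eta)$ and $A\zeta=Av+O(t^2\eta)$. By (15),
$$e_+=\beta k+O(\eta^2/t),\qquad Ae_+=O(t^2\eta). \tag{17}$$

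For any $w\in X$, the vector $w-(A+2PB(\varphi,\cdot))^{-1}Aw$ lies in $\ker A=\mathbb R\varphi$. Hence $e=\pm t\varphi+O(\eta)$ and $k=s\varphi+O(t^3)$ with $s=O(t^2)$. Applying $P$ to $Mk=C(e,e,e)$ gives $2ts=c_*t^3+O(t^2\eta)$. So (17) becomes
$$e_+=\tfrac12\beta c_*t^2\varphi+O(t^{2\sqrt3-1}),\qquad Ae_+=O(t^{2+\sqrt3}).$$
Since $2\sqrt3-1>2$ and $2+\sqrt3>2\sqrt3$, Lemma 4 applies, with $r$ depending also on $c_*$. ∎

**Remark 2.** The one-step formula (16) holds for every value of $\rho(p,a)$. Thus $\rho(p,a)=0$ is necessary for superlinear convergence within the cusp, and this holds for all $a$ exactly at the three roots of the cubic. We make no convergence claim when $\rho=0$ but $\sigma\ne0$.

The main convergence result removes both extra hypotheses of Theorem 1(ii) and raises the order.

**Theorem 2.** *Assume (C₁). Consider the two-branch method with any real $p,a$ and $0<\alpha<\sqrt3$.*

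*(i) If $A$ is invertible, the method converges locally with order at least six.*

*(ii) If (C₂) holds, there is $r>0$, depending only on $\Lambda$ and $\alpha$, such that for every $x_0\in\mathcal D(r,\vartheta/2)$ the iterates are well defined, remain in $\mathcal D(r,\vartheta)$ and converge to $x^*$. Moreover,*
$$\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|^{1+\alpha}}\to2^{-1-\alpha}.$$

**Proof.** (i) Here $H=O(t)$, so the step (2) is taken. Its order is known from [1]; we verify it under (C₁). Put $w=e-u=O(t^2)$. Then
$$Mw=B(e,e)+2C(e,e,e)+O(t^4),\qquad MH=2B(u,\cdot)+4C(e,e,\cdot)+O(t^3).$$
Since $B(e,e)=B(u,u)+2B(u,w)+O(t^4)$, we get $w=\frac12Hu+Hw+O(t^4)$. Hence $w=\frac12(H+H^2)u+O(t^4)$. As $W_p(h)=1+\frac12h+\frac12h^2+O(h^3)$, it follows that $z-x^*=O(t^4)$. Also $M(I-H)=A+O(t^2)$, so $V_a(H)M^{-1}A=I+O(t^2)$. Therefore $e_+=O(t^6)$.

(ii) By (7), $Hu=\frac12u+O(\eta)$, so the step (3) is taken for small $t$. Put
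$$\mu=\|u\|^\alpha=(t/2)^\alpha(1+o(1)),\qquad v=z-x^*.$$
By (7) and (9),
$$v=\tfrac12\mu e+O(\mu\eta+t\eta),\qquad Av=O(t^3+\mu\eta).$$
Since $\alpha<\sqrt3$, we have $v=O(\mu t)$.

Next, $M^{-1}F(z)=\Pi v+[\|v\|^2/t;\|v\|^2]$ and $I+2H=2I-K$. Thus (8) gives
$$e_+=(I-\Pi)^2v+[s/t;\ s],\qquad s=\eta\|Av\|+\|v\|^2 .$$
By (5), $e_+=v+O(\|Av\|+\|v\|^2/t)$ and $Ae_+=O(s)$. With $\nu=\min\{\alpha,\sqrt3-\alpha,\sqrt3-1\}>0$, this reads
$$e_+=\tfrac12\mu\big(e+O(t^{1+\nu})\big),\qquad Ae_+=O\big(t^{3+\sqrt3}+t^{\alpha+2\sqrt3}+t^{2+2\alpha}\big). \tag{18}$$
For $\alpha<\sqrt3$, each of the last three exponents exceeds $\sqrt3(1+\alpha)$. Hence $\|Ae_+\|\le\|e_+\|^{\sqrt3}$ for small $t$. Lemma 4 and (18) finish the proof. ∎

In finite dimensions, one Newton step supplies a suitable starting point.

**Corollary 1.** *Let $X=Y=\mathbb R^N$ and assume the hypotheses of Theorem 1(i), Theorem 1(ii) or Theorem 2(ii). If $x_0$ is the Newton iterate of a point $x$, the corresponding convergence and limit statements hold for all $x$ in a set of Lebesgue density one at $x^*$.*

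**Proof.** Put $E(\omega)=A+2PB(\omega,\cdot)$ and $\pi(\omega)=E(\omega)^{-1}PB(\omega,\omega)$. Then $A\pi(\omega)=0$. Call $\omega$ good if $E(\omega)$ and $E(\pi(\omega))$ are invertible. This property is invariant under scaling, and $\varphi$ is good because $\pi(\varphi)=\varphi/2$. The other vectors thus form a cone contained in the zero set of a nonzero polynomial.

Let $x=x^*+t\omega$, with $\omega$ in a compact set of good unit vectors. By (6), uniformly in $\omega$,
$$x_0-x^*=M^{-1}\big(B(e,e)+O(t^3)\big)=t\pi(\omega)+O(t^2).$$
The directions $\pi(\omega)/\|\pi(\omega)\|$ satisfy (C₂) with a common $\Lambda$, and $x_0$ lies in the corresponding cusp for small $t$. Such compact sets exhaust the unit sphere up to measure zero. ∎

## 3. Sharpness of the Order

A *Jarratt rule* on Euclidean $\mathbb R^4$ evaluates $F(x)$, $F'(x)$ and $F'(y)$, where $y=x-\frac23F'(x)^{-1}F(x)$. It chooses $z$ as an arbitrary function of $x$ and these data, evaluates $F(z)$, and returns $x_+$ as an arbitrary function of everything observed. No continuity is assumed.

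Consider the requirements
$$\|e_+\|\le\|e\|^q,\qquad \|Ae_+\|\le\|e_+\|^\gamma . \tag{19}$$
The second is necessary for $x_+$ to lie in a cusp of exponent $\gamma$. For $\gamma=\sqrt3$ and any $q<1+\sqrt3$, (18) shows that the two-branch method with a suitable $\alpha$ satisfies (19). It does so on a cusp whose size depends only on $\Lambda$ and $q$.

**Theorem 3.** *There is an absolute constant $\Lambda_0$ with the following property. Let $1<\gamma\le2$, $q>1+\sqrt3$ and $r,\vartheta>0$. For every Jarratt rule there are a polynomial map $F:\mathbb R^4\to\mathbb R^4$ of degree at most three, an isolated root $x^*$ satisfying (C₁) and (C₂) with $\Lambda\le\Lambda_0$, and a point $x\in\mathcal D_\gamma(r,\vartheta)$ with $F'(x)$ invertible, such that (19) fails.*

**Proof.** Suppose that some rule always satisfies (19). We may assume $q<3$.

*Step 1: maps with the same data.* In this proof $t\to0$ is a parameter. Put
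$$\varepsilon=t^\gamma/2,\qquad x=(t,0,\varepsilon,0),\qquad y=(2t/3,0,\varepsilon/3,0).$$
Then $y$ is the Jarratt point of $x$ for both base maps
$$F^{\rm I}(v)=(v_1^2,v_2,v_3,v_4),\qquad F^{\rm II}(v)=(v_1^2,v_1v_2+v_2^2,v_3,v_4).$$
Define the polynomials
$$w=v_3+\varepsilon(1-2v_1/t),\qquad \chi=(v_1-t)(v_1-2t/3),\qquad \psi=(v_1-t)^2(t-2v_1).$$
Call a polynomial *invisible* if it is a linear combination, with coefficients bounded by an absolute constant, of
$$\psi,\quad w^2,\quad w^2v_1,\quad w^3,\quad w\chi,\quad wv_2,\quad wv_4 .$$
The functions $w,\chi,v_2,v_4$ vanish at $x$ and $y$, and $\psi'=2(v_1-t)(2t-3v_1)$. So adding invisible polynomials to the components of a base map leaves $F(x)$, $F'(x)$ and $F'(y)$ unchanged. It therefore leaves $z$ unchanged.

Call the resulting map *admissible* if it has an isolated root $x^*=O(t\varepsilon)$ at which its derivative has the same rank as that of the base map at $0$. At any point of size $O(t\varepsilon)$, an invisible polynomial has
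$$\partial_1=O(t^2+\varepsilon^2/t)=o(\varepsilon/t),\qquad \partial_j=O(\varepsilon)\ \ (j>1),\qquad \partial_1\partial_j=o(1)\ \ (j\ge1).$$
For an admissible map, $A$ is thus within $o(1)$ of its base value and has the same rank. We may take $P$ to be the orthogonal projection and $\varphi=(1,0,0,0)+o(1)$. Then $A+2PB(\varphi,\cdot)$ is within $o(1)$ of its base value, which is invertible. So (C₁) and (C₂) hold with an absolute bound $\Lambda_0$. Moreover, $\|e\|=t(1+o(1))$ and $Ae=(0,0,\varepsilon,0)+o(\varepsilon)$, so $x\in\mathcal D_\gamma(r,\vartheta)$ for small $t$. By (19), every admissible map satisfies
$$x_+-x^*=O(t^q),\qquad F(x_+)=Ae_++O(\|e_+\|^2)=O(t^{q\gamma}). \tag{20}$$

*Step 2: a constraint on the output.* For $b\in\{0,1\}$ consider
$$
\begin{aligned}
G^1_b&=(v_1^2,\ v_2,\ v_3,\ v_4-b\psi),\\
G^2_b&=\Big(v_1^2,\ \ v_1v_2+\big(v_2-\tfrac{bt}3w\big)^2+b\big(w\chi-\tfrac{2t^2}{3\varepsilon}w^2\big),\ \ v_3,\ \ v_4\Big),\\
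G^3_b&=(v_1^2,\ v_2,\ v_3,\ v_4-bw^2).
\end{aligned}
$$
Their roots are $(0,0,0,bt^3)$, $(0,bt\varepsilon/3,0,0)$ and $(0,0,0,b\varepsilon^2)$, respectively. At its root, the second component of $G_b^2$ has $\partial_2=\partial_4=0$ and
$$\partial_1=bt\varepsilon\big(\tfrac13-\tfrac43-\tfrac53+\tfrac83\big)=0.$$
Hence all these maps are admissible. Let $G$ be one of them and $x_+$ its output. By (20),
$$w(x_+)=\varepsilon\big(1+O(t^{q-1})\big),\qquad \chi(x_+)=\tfrac23t^2\big(1+O(t^{q-1})\big). \tag{21}$$

Add a bounded combination $\Delta$ of $w^2,w\chi,wv_2,wv_4$ to the fourth component of $G$. The first three components do not involve $v_4$, so only the fourth coordinate of the root changes, and the map remains admissible. If $\Delta(z)=0$, both maps give the same data and the same output. Then (20) implies $\Delta(x_+)=O(t^{q\gamma})$.

If $w(z)=0$, the choice $\Delta=w^2$ contradicts (21). So $w(z)\ne0$. For $\lambda\in\{\chi,v_2,v_4\}$ put $s_\lambda=\lambda(z)/w(z)$ and take $\Delta=w(\lambda-s_\lambda w)/(1+|s_\lambda|)$. This gives
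$$\lambda(x_+)/w(x_+)-s_\lambda=O\big((1+|s_\lambda|)t^{(q-2)\gamma}\big).$$
The quotient on the left is bounded by (20) and (21). Hence $s_\lambda$ is bounded, and
$$\frac{\lambda(x_+)}{w(x_+)}=\frac{\lambda(z)}{w(z)}+O(t^{(q-2)\gamma}). \tag{22}$$
Within each pair of maps, $z$ does not depend on $b$.

*Step 3: the case $\gamma\ge\sqrt3$.* For $G^1_b$, (20) gives $v_4(x_+)=(b+o(1))t^3$. Subtracting the two instances of (22) with $\lambda=v_4$ yields $t^{3-\gamma}=O(t^{(q-2)\gamma})$. Thus $q\le1+3/\gamma\le1+\sqrt3$, a contradiction.

*Step 4: the case $(1+\sqrt3)/2\le\gamma<\sqrt3$.* Here $q>1+\gamma$, so for $G^2_b$ we have $v_2(x_+)=(b/3+o(1))t\varepsilon$. Now (22) with $\lambda=v_2$ yields $t=O(t^{(q-2)\gamma})$. Thus $q\le2+1/\gamma\le1+\sqrt3$, a contradiction.

*Step 5: the case $\gamma<(1+\sqrt3)/2$.* We move the root without changing any data. Choose $b$ so that $f=v_4-bw^2$ satisfies $|f(z)|\ge w(z)^2/2$, and take $G=G^3_b$. Put
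$$\xi=\frac{z_1}t,\qquad \tau_1=\frac{\varepsilon(1-\xi)(1-\frac32\xi)}{w(z)},\qquad \tau_2=\frac{\varepsilon^2(1-\xi)^2(1-2\xi)}{w(z)^2}.$$
Since $\tau_1=3\varepsilon s_\chi/(2t^2)$, relations (21) and (22) give
$$\tau_1=1+O(\kappa),\qquad \kappa=t^{(q-1)\gamma-2}. \tag{23}$$
Here we used $t^{q-1}\le\kappa$. We do not need $\kappa$ to be small.

Consider the invisible polynomials
$$h_1=w^2(v_1-2t)+\frac{3\varepsilon}tw\chi,\qquad h_2=\frac{\varepsilon^2}{t^2}\psi-tw^2,\qquad h_3=wf.$$
On the curve $\Gamma=\{v_2=v_3=f=0\}$, parametrized by $v_1$,
$$h_1=h_2=\frac{\varepsilon^2}t\Big(1-\frac{2v_1}t\Big)v_1^2,\qquad h_3=0. \tag{24}$$
At $z$,
$$\frac{h_1(z)}{w(z)^2}=t(\xi-2+2\tau_1),\qquad \frac{h_2(z)}{w(z)^2}=t(\tau_2-1),\qquad \frac{|h_3(z)|}{w(z)^2}\ge\frac{|w(z)|}2 .$$
Let $h$ be an $h_i$ with the largest $|h_i(z)|$, and put $\delta=|h(z)|/(t\,w(z)^2)$. We claim that for some $c_0\in(0,1]$ independent of $t$,
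$$t\delta\ge c\,(|z_1|+\varepsilon^2),\qquad\text{where }\ c=c_0\min\{1,\varepsilon/(t\kappa)\}. \tag{25}$$

Let $c_1>0$ be a small absolute constant. If $\delta\ge c_1(|\xi|+\varepsilon^2/t)$, then (25) holds for $c_0\le c_1$. Suppose instead that $\delta<c_1(|\xi|+\varepsilon^2/t)$. The relation $\tau_2(1-\frac32\xi)^2=\tau_1^2(1-2\xi)$ implies
$$\tfrac12\xi^3=(1-\tau_2)(1-\tfrac32\xi)^2+\big(\tau_1^2-(1-\tfrac12\xi)^2\big)(1-2\xi).$$
Since $|\tau_2-1|\le\delta$ and $|\tau_1-1+\frac12\xi|\le\delta/2$, we obtain $|\xi|^3=O(c_1(1+|\xi|)^3)$ with an absolute constant. For small $c_1$ this forces $|\xi|\le1/10$ and $\delta\le1/10$. Then $0.9\le\tau_1\le1.1$, so $w(z)\ge\varepsilon/2$. The bound on $h_3$ now gives $t\delta\ge\varepsilon/4$. On the other hand, $|\xi|\le2|\tau_1-1|+\delta$, the assumed bound on $\delta$, and (23) give $|z_1|+\varepsilon^2=O(t\kappa+\varepsilon^2)$. The right side of (25) is thus $O(c_0\varepsilon)$, and the claim follows for small $c_0$.

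For $0\le s\le\varepsilon^2$, add to the first component of $G$ the polynomial
$$\Delta_s=c\,w^2(v_1+s)-\frac{c(z_1+s)w(z)^2}{h(z)}\,h .$$
By (25), the coefficient of $h$ has modulus at most one. So $\Delta_s$ is invisible, and it vanishes at $z$.

Let $g_s$ be the restriction of $v_1^2+\Delta_s$ to $\Gamma$. By (24),
$$g_s(0)=c\varepsilon^2s,\qquad g_s'(0)=c\varepsilon^2(1+o(1)),\qquad g_s''=2+o(1)\ \text{ on }[-t,t].$$
The minimum of $g_s$ on $[-t,t]$ is therefore attained at $v_1=-(\frac12+o(1))c\varepsilon^2$, and it equals
$$c\varepsilon^2s-\big(\tfrac14+o(1)\big)c^2\varepsilon^4 .$$
This value is continuous in $s$, negative at $s=0$ and positive at $s=\varepsilon^2$. Choose $s$ for which it vanishes. Then $g_s$ has a double zero, so the new map has an isolated root of size $O(\varepsilon^2)$ at which its derivative has rank three. The new map is thus admissible.

It gives the same data as $G$, and hence the same output. The first coordinates of the two roots differ by $(\frac12+o(1))c\varepsilon^2$, so (20) gives $c\varepsilon^2=O(t^q)$. By the definitions of $c$ and $\kappa$,
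$$q\le2\gamma\qquad\text{or}\qquad q\le\frac{4\gamma+1}{\gamma+1}.$$
Both bounds increase with $\gamma$ and equal $1+\sqrt3$ at $\gamma=(1+\sqrt3)/2$. This contradiction completes the proof. ∎

## 4. Examples

The examples are calculated from closed formulas. No machine experiments are reported.

**Example 1 (choice of $p$).** For $p=1/2$, the value used in the experiments of [3], we have $\rho=(225-2a)/1764$. For $p=1$, where the second substep is Jarratt's, $\rho=(117-2a)/576$. The parameters of Theorem 1(ii) are approximately as follows.

| $p$ | $-0.7446$ | $0.3554$ | $1.8892$ |
|---|---|---|---|
| $\beta$ | $2.752$ | $-1.466$ | $-1.286$ |

**Example 2 (the weight $1+4h^2$).** Let $F(v)=(v_1^2+v_2^2,\ v_2)$, $x=(v_1,v_2)$ and $\theta=v_2/v_1$. Then
$$u=\Big(\tfrac12v_1(1-\theta^2),\ v_2\Big),\qquad H=\begin{pmatrix}\frac12(1-\theta^2)&\theta\\0&0\end{pmatrix}.$$
For small $\theta\neq0$, the doubled Newton step $x-2u=(v_1\theta^2,-v_2)$ points almost along the line $v_1=0$, on which $F'$ is singular. In contrast,
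$$x-(I+4H^2)u=\Big(\tfrac12v_1\theta^4(1+\theta^2),\ 0\Big).$$
Here $c_*=0$, so Theorem 1(ii) does not apply, but Theorem 2(ii) does. It also applies to the same formula read pointwise on $C[0,1]^2$, with $\varphi=(1,0)$ and an infinite-dimensional kernel.

## 5. Conclusions

The parameter $p$ does not affect the guaranteed sixth order of (2) at regular roots. At a corank-one root satisfying (C₁), (C₂) and $c_*\ne0$, three of its values give quadratic convergence from a cusp. Under (C₁) and (C₂) alone, the same four evaluations give every Q-order in $(1,1+\sqrt3)$ from a cusp, for any corank. The value $1+\sqrt3$ cannot be exceeded in the uniform one-step sense of Theorem 3. That theorem does not cover methods with memory, other nodes, or R-orders, and we do not decide whether the endpoint itself is attained.
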